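# The Asymptotic Capacity Region of Almost Every Three-Pair Latin-Square Interference Channel with Diffuse Low-Entropy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandemer gave an achievable rate region for three-pair interference channels in which noise acts on the combined interference. We determine how far it can be improved on almost every such channel whose alphabets all have the same large size $N$. Suppose that the noise has conditional entropy $o(\log N)$ in both directions and vanishing collision probability. Then the capacity region is, to within $o(\log N)$, the set in which any two rates sum to at most $\log N$. It is attained by time sharing and by sending each symbol twice. Bandemer's region reaches only the time-division sum rate $(1+o(1))\log N$, and thus loses a factor of $3/2$. No finite-alphabet channel of the class loses more, up to an additive noise term.

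Without noise, a code of length eight beats the region by a factor of at least $9/8-o(1)$, again on almost every channel with alphabets of size $N$. Neither code needs algebraic structure in the channel.

## I. Introduction

For injective interference channels with two user pairs, the Han–Kobayashi scheme [2] is optimal in the absence of noise [3] and is within an explicit gap of capacity in its presence [4]. Bandemer [1] carried this channel model over to three pairs and derived an inner bound $\mathscr R$ from rate splitting, Marton coding, and superposition coding. It contains the earlier bounds [5], [6] for the three-pair deterministic interference channel (3-DIC). In this paper, we compare $\mathscr R$ with the capacity region $\mathscr C$ on a typical member of the class.

In the model of [1], the input $X_l$ of sender $l$ reaches receiver $k$ as $X_{lk}=g_{lk}(X_l)$. The first receiver observes $Y_1$, where
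$$
S_1=h_1(X_{21},X_{31}),\qquad S_1'\sim p_1(s'\mid S_1),\qquad Y_1=f_1(X_{11},S_1').
$$
The other receivers are defined cyclically. The noise is memoryless, and $h_l$ and $f_l$ are injective in each argument. The 3-DIC is the case $S_l'=S_l$. Codes and achievable rates are defined as in [16].

Except in Theorem 4, every alphabet is $\{0,\dots,N-1\}$. The injectivity assumption then says exactly that $h_l$ and $f_l$ are Latin squares. For given noise there are finitely many channels, and we study the properties shared by almost all of them.

The standard ways of gaining from a third pair use algebra. Interference alignment gives each user half of its interference-free rate at high SNR on generic linear Gaussian channels, whether time-varying [7] or constant [8]. For almost all constant gains, single-letter input distributions suffice for this [9]. For discrete channels, Padakandla, Sahebi, and Pradhan [10] showed that coset codes strictly beat independent random codebooks on particular channels whose interference can be recovered from a sum in a field or group. Nair, Xia, and Yazdanpanah [11] found particular two-pair channels on which two-letter inputs beat the Han–Kobayashi region. These results do not describe a typical channel in the class of [1], whose Latin squares are far from being group tables.

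We show that alignment is nevertheless possible on almost every channel, and that the noise supplies the means. If all senders repeat their symbols, the combined interference is the same in both slots. The noise perturbs it differently in each, and a typical $f_l$ turns this difference into two independent equations. When the noise has low entropy and rarely repeats itself, this attains the capacity region to first order (Theorem 1). Without noise, the senders can create the differences themselves, which gives sum rate $(9/8-o(1))\log N$ (Theorem 2). In both cases, $\mathscr R$ and a broad family of other single-letter bounds do no better than time division to first order (Theorem 3). The resulting factor $3/2$ is also the worst possible, up to an additive noise term (Theorem 4).

Alignment by twofold repetition is due to Jafar [12] and to Nazer, Gastpar, Jafar, and Vishwanath [13], who use linear channels with suitable fading patterns. Our length-eight code aligns at one receiver at a time and then adds a resolving frame. It shares this outline, and the ratio $9/8$, with the power-time code of Ordentlich and Erez [14] for linear Gaussian channels. The proof of Theorem 3 uses an estimate for random Latin squares by Allsop and Morris [15].

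## II. Capacity region and gap to the inner bound

We first describe the noise by two numbers. Logarithms are binary, and $L=\log N$. Let
$$
\mu=\max_l\,\max_{p(s_l)}\,\max\{H(S_l'\mid S_l),\,H(S_l\mid S_l')\},\qquad
\kappa=\max_{l,s}\sum_{s'}p_l(s'\mid s)^2 ,
$$
and put $\delta=\mu+\log L$. For example, if $S_l'=S_l+Z \bmod N$, then $\mu=H(Z)$, and $\kappa$ is the probability that two independent copies of $Z$ agree.

Fix $N$ and any three noise pmfs. Draw the nine maps $g_{lk}$ and the six Latin squares $h_l,f_l$ uniformly and independently. A statement holds for *almost every channel* if it holds with probability $1-O(1/L)$. All implied constants are absolute, and $N$ is assumed to exceed an absolute constant.

Next we recall $\mathscr R$, in the form [1, (2)–(6) and (9)]. Fix a pmf $p(q)\prod_l p(u_l,x_l\mid q)$. Sender 1 has nonnegative rates with $R_1=R_{10}+R_{11}+R_{12}+R_{13}$, and auxiliary rates $\tilde R_{1k}=R_{1k}+e_{1k}$ with $e_{1k}\ge0$ for $k=2,3$. With $I_1=I(X_{12};X_{13}\mid U_1,Q)$, they satisfy
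$$
e_{12}+e_{13}\ge I_1,\qquad e_{12}+e_{13}/2\le I_1,\qquad e_{12}/2+e_{13}\le I_1. \tag{1}
$$
Number the layers of sender $l$, and their rates at receiver $k\neq l$, by
$$
\bigl(U_l^{(0)},U_l^{(1)},U_l^{(2)}\bigr)=(\emptyset,U_l,X_l),\qquad
\bigl(\rho_{lk}^{0},\rho_{lk}^{1},\rho_{lk}^{2}\bigr)=(0,\;R_{l0},\;R_{l0}+\tilde R_{lk}).
$$
For every row $i$ of Table I and all $j,k\in\{0,1,2\}$, there must be layers $j'\ge j$ and $k'\ge k$ such that
$$
r_i+(\rho_{21}^{j'}-\rho_{21}^{j})+(\rho_{31}^{k'}-\rho_{31}^{k})
\le I\bigl(X_1,U_2^{(j')},U_3^{(k')};Y_1\bigm| c_i,U_2^{(j)},U_3^{(k)},Q\bigr)+t_i. \tag{2}
$$
The cyclic shifts of (1) and (2) are imposed as well. We write $\mathscr R$ for the closed convex hull of all resulting triples $(R_1,R_2,R_3)$.

| $i$ | $r_i$ | $c_i$ | $t_i$ |
|---|---|---|---|
| 1 | $R_{11}$ | $U_1,X_{12},X_{13}$ | $0$ |
| 2 | $\tilde R_{12}+R_{11}$ | $U_1,X_{13}$ | $I_1$ |
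| 3 | $\tilde R_{13}+R_{11}$ | $U_1,X_{12}$ | $I_1$ |
| 4 | $\tilde R_{12}+\tilde R_{13}+R_{11}$ | $U_1$ | $I_1$ |
| 5 | $R_{10}+\tilde R_{12}+\tilde R_{13}+R_{11}$ | $\emptyset$ | $I_1$ |

*Table I. Terms of the desired sender in (2).*

To cover other regions of this kind, consider finite-valued variables with a pmf $p(q)\prod_l p(u_{l1},\dots,u_{lm},x_l\mid q)$, where $m\ge1$. We distinguish two kinds of information terms.

- A *packing term* is $I(\mathcal A;Y_l\mid\mathcal B,Q)$, where $\mathcal A$ and $\mathcal B$ are sets of inputs and auxiliaries.
- A *covering term* is $I(\mathcal A;\mathcal A'\mid\mathcal B,Q)$, where $\mathcal A,\mathcal A',\mathcal B$ are disjoint sets of auxiliaries.

A *layered inner bound of order $m$* is a rule that maps the values of these terms to a set of rate triples. The set must not shrink when packing terms increase, and it must be achievable for every such pmf on every discrete memoryless three-pair interference channel. Treating interference as noise is such a rule. So are the usual combinations of rate splitting, superposition, and Marton coding with codebooks drawn independently across senders.

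Finally, let
$$
\mathscr P(t)=\{(R_1,R_2,R_3)\in\mathbb R_+^3:\ R_j+R_k\le t\text{ for all }j\ne k\}.
$$

**Theorem 1 (Capacity region).** For almost every channel,
$$
\mathscr P\bigl((1-\kappa)L-O(\delta)\bigr)\subseteq\mathscr C\subseteq\mathscr P(L+\delta).
$$

**Theorem 2 (Arbitrary collision probability).** For almost every channel, all three pairs can simultaneously achieve rate $\frac38L-O(\delta)$.

**Theorem 3 (Single-letter bounds).** For almost every channel, the following hold.

(a) Every triple in $\mathscr R$ satisfies $R_1+R_2+R_3\le L+O(\delta)$.

(b) Every triple given by a layered inner bound of order $m$ satisfies $R_1+R_2+R_3\le L+O(m\delta)$.

**Theorem 4 (Largest possible improvement).** Consider any channel of the class, with arbitrary finite alphabets, and let $(R_1,R_2,R_3)\in\mathscr C$. Put $R_l'=(R_l-\mu)^+$. Then $\mathscr R$ contains $(R_1',R_2',0)$, $(R_1',0,R_3')$, and $(0,R_2',R_3')$, and hence $\frac23(R_1',R_2',R_3')$.

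Write $C_\Sigma$ and $R_\Sigma$ for the largest sum rates in $\mathscr C$ and $\mathscr R$. Theorem 4 gives $C_\Sigma\le\frac32R_\Sigma+3\mu$ for every channel. If $\mu=o(L)$ and $\kappa\to0$, then for almost every channel
$$
C_\Sigma=\bigl(\tfrac32+o(1)\bigr)L,\qquad R_\Sigma=(1+o(1))L .
$$
In this regime the typical channel is therefore also the worst one. If the noise is additive and uniform on $\lceil\log N\rceil$ values, Theorem 1 determines the whole capacity region to within $O(\log\log N)$ bits.

### A. Coding scheme

Both schemes concatenate a short inner code with point-to-point random codes.

*Codebook generation:* Each sender draws its outer codewords i.i.d. uniformly. An outer letter is one input symbol for Theorem 1. For Theorem 2 it is a triple of input symbols, written $(A_1,A_2,A_3)$, $(B_1,B_2,B_3)$, and $(C_1,C_2,C_3)$ for the three senders.

*Encoding:* For Theorem 1, each outer letter is sent twice. For Theorem 2, it is spread over eight slots according to Table II.

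| Slot | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $X_1$ | $A_1$ | $0$ | $A_2$ | $A_2$ | $A_3$ | $A_3$ | $A_1$ | $0$ |
| $X_2$ | $B_1$ | $B_1$ | $B_2$ | $0$ | $B_3$ | $B_3$ | $B_2$ | $B_2$ |
| $X_3$ | $C_1$ | $C_1$ | $C_2$ | $C_2$ | $C_3$ | $0$ | $0$ | $C_3$ |

*Table II. Nine symbols in eight slots.*

*Decoding:* Each receiver decodes its own outer code by joint typicality, treating the other senders as noise. By the standard argument [16], each pair achieves the mutual information between its outer letter and its block of outputs, divided by the length of the inner code.

*Analysis:* The proof shows that a block of outputs leaves little uncertainty about the desired outer letter. In Table II, receiver 1 first obtains $A_1$ from slots 1 and 2, where $B_1$ and $C_1$ appear only through one combined symbol. Slots 7 and 8 then reveal $B_2$ and $C_3$. After that, slots 3 and 4 are two equations in the two unknowns $A_2,C_2$, and slots 5 and 6 are two equations in $A_3,B_3$. Such pairs of equations are dependent for an additive channel, but are essentially independent for almost every Latin square. The full proofs are in the appendix.

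### B. Discussion

*1) Position of the noise:* Repetition works because the noise enters before $f_l$. If it acted after $f_l$, as in the model with noisy observations of [5], both outputs would be degraded versions of one noiseless output. With uniform inputs, that output typically carries at most $\log L$ bits about the desired symbol.

A linear example shows the connection with [12]. Over $\mathbb F_N$, the noiseless channel $Y_l=X_1+X_2+X_3$ has sum capacity $L$. Now let $S_l'=Z_lS_l$, with $Z_l$ uniform on $\lceil L\rceil$ nonzero elements. Two slots with different noise values give two independent linear equations, and describing those values costs $O(\log L)$ bits. The noise thus raises the sum capacity to $(\frac32+o(1))L$. Theorem 1 says that, for almost every $f_l$, any given noise with $\mu=o(L)$ and $\kappa\to0$ acts like this fading.

*2) The 3-DIC:* Here $\mu=0$ and $\kappa=1$. For almost every 3-DIC with alphabets of size $N$, Theorems 1–3 give
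$$
R_\Sigma\le L+O(\log L),\qquad \tfrac98L-O(\log L)\le C_\Sigma\le\tfrac32L+O(\log L).
$$
Hence the inner bounds of [1], [5], [6] are almost never tight on these channels. We do not know the correct constant between $9/8$ and $3/2$.

*3) Why single letters fail:* For every product input pmf, the three outputs of a typical channel have the same entropy up to $O(\delta)$ (Lemma 4). A layered inner bound therefore cannot tell the channel from one in which all receivers see the same output, and there the sum rate is at most $L$. The coset-code regions of [10] involve sums of auxiliaries from different senders. They are not layered in our sense, and we do not evaluate them. When $\mu=o(L)$ and $\kappa\to0$, Theorem 1 shows that no scheme improves on repetition and time sharing by more than $o(L)$ on a typical channel.

## Appendix

A uniformly random map has a fiber of size at least $k$ with probability at most $N\binom Nk N^{-k}\le N/k!$. Taking $k=\lceil L\rceil$ shows that, for almost every channel, all fibers of all $g_{lk}$ have size at most $L$. In Sections A and B we may thus assume that
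$$
H(X_l\mid X_{lk})\le\log L\qquad\text{for every input pmf.} \tag{3}
$$

Then, in any slot and at any receiver $k$, the output and two of the inputs nearly determine the third:
$$
H\bigl(X_l\bigm| Y_k,(X_j)_{j\ne l}\bigr)\le\delta. \tag{4}
$$
Indeed, if $l=k$, then $S_k$ is known, and at most $\mu$ further bits of entropy specify $S_k'$ and hence $X_{kk}$. If $l\ne k$, then $S_k'$ is known, and at most $\mu$ further bits specify $S_k$ and hence $X_{lk}$. In either case, (3) completes the bound.

### A. Analysis of the coding schemes

**Lemma 1 (Two observations).** Fix a joint pmf under which $A$ is independent of $(W,V,V')$, where $A,V,V'$ take values in $\{0,\dots,N-1\}$ and $W$ is finite-valued. Let $Y=f(A,V)$ and $Y'=f(A,V')$. For all but a fraction $1/L$ of the Latin squares $f$,
$$
H(A\mid Y,Y',W)\le \mathrm P\{V=V'\}\,L+H(V'\mid V,W)+\log(1+4L).
$$

*Proof.* Let $p$ be the pmf of $A$, and let $q_w$ be the pmf of $(V,V')$ given $W=w$. For rows $a,\hat a$, define the permutation $\pi_{a\hat a}$ by $f(\hat a,\pi_{a\hat a}v)=f(a,v)$. At an outcome $(a,w,v,v')$ of positive probability, the reciprocal of the posterior probability of $a$ is
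$$
\Lambda=\sum_{\hat a}\frac{p(\hat a)\,q_w(\pi_{a\hat a}v,\pi_{a\hat a}v')}{p(a)\,q_w(v,v')}.
$$
Thus $H(A\mid Y,Y',W)=\mathrm E\log\Lambda$.

Now let $f$ be uniformly random, and fix $\hat a\ne a$ and $v\ne v'$. The permutation $\pi=\pi_{a\hat a}$ has no fixed point. Its law is invariant under conjugation, because the law of $f$ is invariant under column permutations. With $z,z'$ denoting distinct elements outside $\{v,v'\}$, the pair $(\pi v,\pi v')$ can therefore take only the following values:

- $(v',v)$, with probability at most $1/(N-1)$;
- $(v',z)$ or $(z,v)$, each with probability at most $1/((N-1)(N-2))$;
- $(z,z')$, each with probability at most $1/((N-2)(N-3))$.

Consequently,
$$
\mathrm E_f\,q_w(\pi v,\pi v')\le\frac{q_w(v',v)}{N-1}+\frac1{(N-2)(N-3)}.
$$

Put $\Xi=\mathbf 1\{V\ne V'\}\,q_W(V'\mid V)\,\Lambda$. Separating the term $\hat a=a$, and summing over outcomes of positive probability, we obtain
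$$
\begin{aligned}
\mathrm E_f\,\mathrm E\,\Xi
&\le1+\sum_wp(w)\sum_{a,\;v\ne v'}q_w(v'\mid v)\left[\frac{q_w(v',v)}{N-1}+\frac1{(N-2)(N-3)}\right]\\
&\le1+\frac N{N-1}+\frac{N^2}{(N-2)(N-3)}\le4
\end{aligned}
$$
for $N\ge12$. By Markov's inequality, $\mathrm E\,\Xi\le4L$ for all but a fraction $1/L$ of the squares. Fix such a square.

The event $V=V'$ coincides with the observable event $Y=Y'$, so it contributes at most $\mathrm P\{V=V'\}L$ to $\mathrm E\log\Lambda$. On its complement,
$$
\log\Lambda\le\log\frac1{q_W(V'\mid V)}+\log(1+\Xi).
$$
Both terms on the right are nonnegative everywhere. The first has mean $H(V'\mid V,W)$, and the second has mean at most $\log(1+4L)$ by Jensen's inequality. ∎

We apply Lemma 1 to $f_1,f_2,f_3$ a total of nine times, after fixing the $g_{lk}$ and $h_l$. In each application the pmf of $(A,W,V,V')$ does not depend on $f_l$. The total exceptional probability is thus at most $9/L$.

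*Proof of Theorem 1.* Let each sender repeat a uniform symbol. At receiver 1, let $A=X_{11}$, let $W$ be constant, and let $V,V'$ be the two noisy versions of $S_1$. Then $\mathrm P\{V=V'\}\le\kappa$ and
$$
H(V'\mid V)\le H(S_1\mid V)+H(V'\mid S_1)\le2\mu. \tag{5}
$$
By (3) and Lemma 1,
$$
I(X_1;Y,Y')\ge t:=(1-\kappa)L-2\mu-\log L-\log(1+4L).
$$
The same holds at the other receivers. We may assume $t\ge0$, and then $(t/2,t/2,t/2)\in\mathscr C$.

If instead senders 2 and 3 are constant and $X_1$ is uniform, then
$$
I(X_1;Y_1)=H(Y_1)-H(S_1')\ge H(X_{11})-\mu\ge L-\delta\ge t .
$$
So $(t,0,0)$ and its permutations are in $\mathscr C$. These points, the origin, and $(t/2,t/2,t/2)$ are the vertices of $\mathscr P(t)$. This proves the first inclusion.

The converse is the usual strong-interference argument. By Fano's inequality, with $\varepsilon_n\to0$,
$$
\begin{aligned}
n(R_1-\varepsilon_n)&\le I(X_1^n;Y_1^n\mid X_3^n)\le nL-H(S_1'^{\,n}\mid X_3^n),\\
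n(R_2-\varepsilon_n)&\le H(X_2^n\mid X_3^n)\le H(S_1'^{\,n}\mid X_3^n)+\sum_{i=1}^nH(X_{2,i}\mid S_{1,i}',X_{3,i}).
\end{aligned}
$$
Each summand is at most $\delta$, as in the proof of (4). Adding the two lines gives $R_1+R_2\le L+\delta$. The other pairs follow by symmetry. ∎

*Proof of Theorem 2.* Use Table II with nine independent uniform symbols, and let $\mathbf Y_l$ denote the eight outputs at receiver $l$.

*Step 1.* At receiver 1, the value of $S_1$ is the same in slots 1 and 2. The output in slot 2 determines $S_1'$ in that slot, because $X_1=0$ there. By (5), the value of $S_1'$ in slot 1 has at most $2\mu$ bits of remaining entropy. Together with the output in slot 1, it determines $g_{11}(A_1)$. Hence $H(A_1\mid\mathbf Y_1)\le2\delta$. In the same way, slots 3 and 4 give $H(B_2\mid\mathbf Y_2)\le2\delta$, and slots 5 and 6 give $H(C_3\mid\mathbf Y_3)\le2\delta$.

*Step 2.* Slot 7 involves only $A_1$ and $B_2$, and slot 8 involves only $B_2$ and $C_3$. Starting from the symbol found in Step 1 and applying (4) twice yields
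$$
H(A_1,B_2,C_3\mid\mathbf Y_l)\le4\delta,\qquad l=1,2,3.
$$

*Step 3.* Each of the other six symbols is repeated over two slots. In those slots, one interferer also repeats a symbol, while the other sends one of $A_1,B_2,C_3$ followed by $0$. The six cases have the same form, so it suffices to treat $A_2$ at receiver 1.

Let $A=g_{11}(A_2)$ and $W=B_2$. Let $V$ and $V'$ be the noisy versions of
$$
h_1\bigl(g_{21}(B_2),g_{31}(C_2)\bigr)\quad\text{and}\quad h_1\bigl(g_{21}(0),g_{31}(C_2)\bigr).
$$
Given $W$, the first of these two values determines $g_{31}(C_2)$ and hence the second. Thus $H(V'\mid V,W)\le2\mu$.

Next, let $\theta=\mathrm P\{V=V'\}$. The symbol $B_2$ is independent of $(C_2,V')$, whereas $H(B_2\mid C_2,V)\le\delta$ as in the proof of (4). Conditioning on whether $V=V'$ gives
$$
L=H(B_2\mid C_2,V')\le1+(1-\theta)L+H(B_2\mid C_2,V).
$$
Therefore $\theta L\le1+\delta$. Lemma 1 and (3) now give $H(A_2\mid\mathbf Y_1,B_2)=O(\delta)$.

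Combining the three steps, $I(A_1,A_2,A_3;\mathbf Y_1)\ge3L-O(\delta)$, and likewise for the other pairs. Dividing by eight proves the theorem. ∎

### B. Upper bound on single-letter regions

We use the following result of Allsop and Morris [15]. Let $\alpha,\beta>0$ with $2\alpha+\beta<1$, and consider a partial Latin square of order $N$ with $k$ filled cells lying in at most $\alpha N$ rows and $\beta N$ columns. A uniformly random Latin square contains it with probability at most $(\Delta/N)^k$, where $\Delta$ depends only on $\alpha$ and $\beta$. We take $\alpha=\beta=1/4$.

Our first step is a one-sided discrepancy bound. Estimates of this type appear in [17]; we need one that is also effective for small sets.

**Lemma 2.** For all but a fraction $(N-1)^{-3}$ of the Latin squares $h$, all sets $\mathcal A,\mathcal B,\mathcal S$ satisfy
$$
\#\{(x,y)\in\mathcal A\times\mathcal B:h(x,y)\in\mathcal S\}
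\le50L\left(\frac{|\mathcal A||\mathcal B||\mathcal S|}N+|\mathcal A|+|\mathcal B|+|\mathcal S|\right). \tag{6}
$$

*Proof.* First take nonempty sets of sizes $a,b\le N/4$ and $s$. Put
$$
\tau=2e\Delta\,abs/N+2L(a+b+s),\qquad k=\lceil\tau\rceil.
$$
The probability that the count reaches $k$ is at most
$$
\binom{abs}{k}\left(\frac\Delta N\right)^k\le\left(\frac{e\Delta\,abs}{Nk}\right)^k\le2^{-k}\le N^{-2(a+b+s)}.
$$
There are at most $N^{a+b+s}$ triples of sets with these sizes. Summing over the sizes shows that, except with probability $(N-1)^{-3}$, every such count is below its threshold $\tau$.

For general sets, split each of $\mathcal A$ and $\mathcal B$ into at most five parts of size at most $N/4$. Adding the resulting bounds, of which there are at most 25, gives (6) once $L\ge e\Delta$. ∎

For a random variable $A$, write $\imath(A)=-\log p_A(A)$.

**Lemma 3.** If the Latin square $h$ satisfies (6), then for all independent $A,B$ and $S=h(A,B)$,
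$$
\mathrm E\bigl(\min\{L,\imath(A)+\imath(B)\}-\imath(S)\bigr)^+=O(\log L).
$$

*Proof.* Define $a(x)=\min\{N,1/p_A(x)\}$, and define $b(y)$ and $d(s)$ in the same way from $p_B$ and $p_S$. Then
$$
p_A(x)\le\frac1{a(x)},\qquad \sum_x\frac1{a(x)}\le2,\qquad \#\{x:a(x)\le u\}\le u\quad(u>0),
$$
and likewise for $b$ and $d$. Abbreviate $a=a(A)$, $b=b(B)$, $d=d(S)$, and $M=\max\{a,b,d\}$. The quantity to be bounded is at most
$$
\mathrm E\log\left(1+\frac{\min\{N,ab\}}M\right)+\mathrm E\log\frac Md. \tag{7}
$$

Since $h(\cdot,y)$ is a bijection,
$$
\mathrm E\,\frac ad\le\sum_yp_B(y)\sum_x\frac1{d(h(x,y))}\le2 .
$$
Similarly $\mathrm E[b/d]\le2$, and so $\mathrm E[M/d]\le5$.

To bound $\mathrm E[\min\{N,ab\}/M]$, partition the cells $(x,y)$ into at most $(L+1)^3$ classes according to
$$
a\in[\alpha,2\alpha),\qquad b\in[\beta,2\beta),\qquad d\in[\gamma,2\gamma),
$$
where $\alpha,\beta,\gamma$ are powers of two in $[1,N]$. Let $\Gamma=\max\{\alpha,\beta,\gamma\}$. By (6), a class has at most $50L\,\Gamma\,(8\alpha\beta/N+6)$ cells. Each cell has probability at most $1/(ab)$, and so contributes at most $\min\{N/(\alpha\beta),1\}/\Gamma$ to the expectation. Each class therefore contributes at most $700L$.

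By Jensen's inequality, (7) is at most $\log\bigl(1+700L(L+1)^3\bigr)+\log5$. ∎

**Lemma 4 (Equal output entropies).** For almost every channel, every product input pmf and every $l$ satisfy
$$
\bigl|H(Y_l)-\mathrm E\min\{L,\imath(X_1)+\imath(X_2)+\imath(X_3)\}\bigr|=O(\delta).
$$

*Proof.* By Lemma 2, we may assume that all six Latin squares satisfy (6). By symmetry, take $l=1$.

Write $\xi\preceq\eta$ if $\mathrm E(\xi-\eta)^+=O(\delta)$. This relation is preserved by addition, by taking the minimum with $L$, and by chaining a bounded number of times. Since $\imath(A)-\imath(B)\le\imath(A,B)-\imath(B)$, and the right side is nonnegative,
$$
\mathrm E(\imath(A)-\imath(B))^+\le H(A\mid B). \tag{8}
$$
Let $J=\min\{L,\imath(X_1)+\imath(X_2)+\imath(X_3)\}$.

We have $H(Y_1\mid X_1,X_2,X_3)\le\mu$, so (8) gives $\imath(Y_1)\preceq\sum_k\imath(X_k)$. Also,
$$
\mathrm E(\imath(Y_1)-L)^+\le\mathrm E\log\bigl(1+1/(Np(Y_1))\bigr)\le1.
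$$
Hence $\imath(Y_1)\preceq J$.

In the other direction,
$$
\begin{aligned}
J&\preceq\min\bigl\{L,\ \imath(X_{11})+\min\{L,\imath(X_{21})+\imath(X_{31})\}\bigr\}&&\text{by (3) and (8)}\\
&\preceq\min\{L,\ \imath(X_{11})+\imath(S_1)\}&&\text{by Lemma 3 for }h_1\\
&\preceq\min\{L,\ \imath(X_{11})+\imath(S_1')\}&&\text{by (8) and }H(S_1\mid S_1')\le\mu\\
&\preceq\imath(Y_1)&&\text{by Lemma 3 for }f_1.
\end{aligned}
$$
Taking expectations completes the proof. ∎

The senders are independent given $Q$. They remain independent if we also condition on any set $\mathcal B$ of their inputs and auxiliaries. Applying Lemma 4 to each conditional pmf gives
$$
|H(Y_l\mid\mathcal B,Q)-H(Y_1\mid\mathcal B,Q)|=O(\delta). \tag{9}
$$

*Proof of Theorem 3(a).* It suffices to consider a single pmf and rates that satisfy (1), (2), and their cyclic shifts. Row $i=3$ of (2) with $j=k=2$, together with (1) and (3), gives
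$$
\tilde R_{13}+R_{11}\le H(X_1\mid X_{12})+I_1\le\log L+e_{12}+e_{13}.
$$
This rearranges to $\rho_{12}^2\ge R_1-\log L$. Using row 2 and the cyclic shifts in the same way, we get $\rho_{lk}^2\ge R_l-\log L$ for all $l\ne k$.

Let $(\sigma_l^0,\sigma_l^1,\sigma_l^2)=(0,R_{l0},R_l)$. Then for $j'\ge j$,
$$
\rho_{lk}^{j'}-\rho_{lk}^{j}\ge\sigma_l^{j'}-\sigma_l^{j}-\log L. \tag{10}
$$
Moreover, (1) implies
$$
r_5-t_5\ge\sigma_1^2-\sigma_1^0,\qquad r_4-t_4\ge\sigma_1^2-\sigma_1^1. \tag{11}
$$

For $\mathbf j\in\{0,1,2\}^3$, write $U^{\mathbf j}=(U_1^{(j_1)},U_2^{(j_2)},U_3^{(j_3)})$ and define
$$
G(\mathbf j)=\sum_k\sigma_k^{j_k}+H(Y_1\mid U^{\mathbf j},Q).
$$
We claim that for each $\mathbf j$ and each $l$ there is $\mathbf j'\ge\mathbf j$ with $j_l'=2$ and $G(\mathbf j')\le G(\mathbf j)+O(\delta)$.

If $j_l=2$, take $\mathbf j'=\mathbf j$. Otherwise, apply (2) at receiver $l$, with row 5 if $j_l=0$ and row 4 if $j_l=1$, and with the interferers' layers given by $\mathbf j$. By (10) and (11), there is $\mathbf j'\ge\mathbf j$ with $j_l'=2$ such that
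$$
\sum_k\bigl(\sigma_k^{j_k'}-\sigma_k^{j_k}\bigr)\le H(Y_l\mid U^{\mathbf j},Q)-H(Y_l\mid U^{\mathbf j'},Q)+2\log L.
$$
Here we used that $U_k$ can be dropped from the conditioning when $X_k$ is present. By (9), replacing $Y_l$ with $Y_1$ costs $O(\delta)$, which proves the claim.

Starting from $(0,0,0)$, apply the claim for $l=1,2,3$ in turn. This gives
$$
R_1+R_2+R_3\le G(2,2,2)\le G(0,0,0)+O(\delta)\le L+O(\delta).\qquad∎
$$

*Proof of Theorem 3(b).* Fix a pmf. By (9), there is a positive integer $b=O(\delta)$ such that every packing term satisfies
$$
I(\mathcal A;Y_l\mid\mathcal B,Q)\le I(\mathcal A;Y_1\mid\mathcal B,Q)+b. \tag{12}
$$

Define a second interference channel with inputs $X_l^*=(X_l,T_{l0},\dots,T_{lm})$, where each $T_{l\nu}$ is a string of $b$ bits. All three receivers observe the same output, which consists of $Y_1$ and all the strings. Any one receiver can then decode all three messages, so the sum capacity is at most $L+3(m+1)b$.

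On this channel, let the strings be uniform and independent of each other and of all other variables. Use the auxiliaries $U_{l\nu}^*=(U_{l\nu},T_{l\nu})$ for $\nu=1,\dots,m$. The covering terms are unchanged. A packing term becomes
$$
I(\mathcal A;Y_1\mid\mathcal B,Q)+b\,\omega,
$$
where $\omega$ is the number of strings contained in the starred variables of $\mathcal A$ but not in those of $\mathcal B$.

If $\omega\ge1$, this is at least the original term by (12). If $\omega=0$, each member of $\mathcal A$ either lies in $\mathcal B$ or is an auxiliary of a sender whose input lies in $\mathcal B$. The original term is then zero. Thus no packing term decreases.

Every triple that the rule gives for the original channel is therefore achievable on the second channel. Its sum is at most $L+O(m\delta)$. ∎

### C. Proof of Theorem 4

We silence one sender and take the interfering signals as the common layers of the other two, as in [3].

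Fix $\varepsilon>0$ and a sufficiently reliable code of length $n$. Fix a message of sender 3 whose conditional error probability is at most the average. Then $X_3^n$ is deterministic, and Fano's inequality gives
$$
I(X_l^n;Y_l^n)\ge n(R_l-\varepsilon),\qquad l=1,2.
$$
Let $Q$ be a uniform time index and let $X_l$ be the input at time $Q$. Choose $U_1=X_{12}$, $U_2=X_{21}$, and $U_3$ constant. Then $I_1=I_2=I_3=0$.

For $l=1,2$, put $w_l=H(U_l^n)/n$ and $\hat R_l=(R_l-\varepsilon-\mu)^+$, and set
$$
R_{l0}=\min\{(w_l-\mu)^+,\hat R_l\},\qquad R_{l3}=\tilde R_{l3}=\hat R_l-R_{l0}.
$$
Set all other rates to zero. Then (1) and its shifts hold, and $R_{l3}\le(R_l-\varepsilon-w_l)^+$.

Whenever $r_i=0$, condition (2) holds with $j'=j$ and $k'=k$. This covers receiver 3, and rows 1 and 2 at receiver 1. In the remaining rows at receiver 1, $c=c_i$ is equivalent to $U_1$ or is empty. Since $I(X_1^n;Y_1^n\mid U_1^n)\ge I(X_1^n;Y_1^n)-nw_1$, our choice of rates gives in both cases
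$$
nr_i\le I(X_1^n;Y_1^n\mid c^n).
$$

Choose $k'=k$ and $j'=\max\{j,1\}$. The variables of sender 3 are functions of $Q$, and $Y_1$ depends on $X_2$ only through $U_2$.

If $j\ge1$, condition (2) follows from memorylessness and the independence of the senders:
$$
nI(X_1;Y_1\mid c,U_2,Q)\ge I(X_1^n;Y_1^n\mid c^n,U_2^n)\ge I(X_1^n;Y_1^n\mid c^n)\ge nr_i.
$$

If $j=0$, it follows from
$$
\begin{aligned}
nI(X_1,U_2;Y_1\mid c,Q)&\ge I(X_1^n,U_2^n;Y_1^n\mid c^n)\\
&=I(X_1^n;Y_1^n\mid c^n)+I(U_2^n;S_1'^{\,n})\\
&\ge nr_i+n(w_2-\mu)^+\ \ge\ n(r_i+R_{20}).
\end{aligned}
$$
The last line uses that $X_3^n$ is fixed, so $U_2^n$ and $S_1^n$ determine each other and $H(U_2^n\mid S_1'^{\,n})\le n\mu$.

Receiver 2 is symmetric. Hence $(\hat R_1,\hat R_2,0)\in\mathscr R$, and letting $\varepsilon\to0$ gives $(R_1',R_2',0)\in\mathscr R$. The other two triples follow by silencing sender 2 or sender 1 instead. The average of the three triples is $\frac23(R_1',R_2',R_3')$, which lies in $\mathscr R$ by convexity. ∎
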